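# Sharp Bounds on the Number of Scalarizations for Pareto-Optimal Security Strategies in Multicriteria Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto-optimal security strategies (POSS) of the row player in a zero-sum matrix game with $p$ rows, $q$ columns, and $n$ criteria are known to be the saddle-point strategies of finitely many scalar games with strictly positive weights. In this paper, we determine the order of the number $N(p,q,n)$ of such games needed in the worst case. For all $p,q,n\ge2$, it is proved that
$$\frac{p+nq}{10\,r}\le N(p,q,n)^{1/r}\le\frac{23\,(p+nq)}{r},\qquad r=\min\Big\{p-1,\ \Big\lfloor\frac{p+n-1}{2}\Big\rfloor,\ \Big\lfloor\frac{nq}{2}\Big\rfloor\Big\}.$$
This gives the exact exponent of growth in each parameter when the other two are fixed. It also gives $\log N(p,q,n)$ up to absolute constant factors when all three vary. Replacing the weighted sums by quasiconvex, strictly increasing functions of the security levels does not reduce the number. An example illustrates the construction behind the lower bound.

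**Key Words.** Game theory, multicriteria games, Pareto-optimal security strategies, scalarization methods, efficient faces, upper bound theorem.

## 1. Introduction

The study of zero-sum matrix games with vector payoffs goes back to Blackwell (Ref. 1), who considered repeated play, and Shapley (Ref. 2), who considered equilibrium points. Ghose and Prasad (Ref. 3) proposed to judge a strategy by the payoff which it guarantees in each criterion separately. This leads to the Pareto-optimal security strategies (POSS). Ghose (Ref. 4) proved that a strategy is a POSS if and only if it solves a certain scalar game with strictly positive weights, and that finitely many weight vectors yield all the POSS. He gave no bound on their number and left their identification open. Later, Fernández and Puerto (Ref. 5) characterized the POSS by a vector linear program, and Voorneveld (Ref. 6) characterized them by a weighted game in standard matrix form. Puerto and Perea (Ref. 7) gave an axiomatic treatment, and Hamel and Löhne (Ref. 8) related the concept to set optimization. To our knowledge, the number of scalarizations required has not been determined.

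Several results on polyhedra bear on this question. McMullen's upper bound theorem (Ref. 9) limits the number of faces of the feasible set of the program in Ref. 5. The subdivision of the strategy set used in Ref. 4 is dual to a Minkowski sum. The faces of such sums were bounded by Weibel (Ref. 10) and by Adiprasito and Sanyal (Ref. 11), and Montúfar, Ren, and Zhang (Ref. 12) found the largest number of regions in such a subdivision. These counts take no account of Pareto optimality, or of the fact that one scalarization may yield many faces at once.

In the other direction, Murty (Ref. 13) showed that a parametric linear program can have exponentially many breakpoints. Amenta and Ziegler (Ref. 14) showed that, for fixed $D$, a planar projection of a $D$-dimensional polytope with $s$ facets can have on the order of $s^{\lfloor D/2\rfloor}$ vertices. The linear program of a game is more special, since each of its constraints involves at most one criterion and each criterion has only $q$ constraints. Recent upper bounds for programs with several parameters assume few edge directions or integer data (Ref. 15).

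In this paper, we replace the finiteness statement of Ref. 4 by upper and lower bounds of the same form, valid for all $p,q,n\ge2$. The upper bound is assembled from the upper bound theorem and standard counting arguments. The main work lies in showing that each of its three regimes is attained by a game. For this, we use a recursive construction in the spirit of the deformed products of Ref. 14, arranged so that it can be divided among the criteria.

Section 2 fixes the notation. Section 3 recalls the scalarized game and states the main theorem. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 contains an example, and Section 7 contains concluding remarks.

## 2. Definitions and Preliminary Remarks

For vectors $y,y'$, we write $y\geqq y'$ if $y_k\ge y'_k$ for all $k$, and $y>y'$ if $y_k>y'_k$ for all $k$.

Throughout, $p,q,n\ge2$. A game $A$ consists of real $p\times q$ matrices $A(k)=\{a_{ij}(k)\}$, $k=1,\dots,n$. The $j$th column of $A(k)$ is denoted by $C_{kj}$. Player P1 chooses rows and minimizes, while P2 chooses columns and maximizes. The mixed strategies of P1 form the simplex
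$$\Gamma=\{x\in R^p:\ x\geqq0,\ x_1+\dots+x_p=1\}.$$
The security level vector of $x\in\Gamma$ is $\bar J(x)=(\bar J_1(x),\dots,\bar J_n(x))$, where
$$\bar J_k(x)=\max_{1\le j\le q}\ x\cdot C_{kj}.\tag{1}$$

**Definition 2.1.** A strategy $x^*\in\Gamma$ is a POSS for P1 if no $x\in\Gamma$ satisfies $\bar J(x^*)\geqq\bar J(x)$ and $\bar J(x^*)\ne\bar J(x)$.

We treat P1 only. The results for P2 follow by interchanging $p$ and $q$.

**Theorem 2.1** (McMullen, Ref. 9). A $D$-dimensional polytope with $s$ facets has at most
$$\binom{s-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{s-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1}$$
vertices.

**Remark 2.1.** For $D\ge2$ and $h=\lfloor D/2\rfloor$, this number is at most $2\binom{s-h}{h}$. Consider a polyhedron in $R^D$ with nonempty interior, defined by $s$ inequalities whose normals span $R^D$. One more inequality makes it bounded and retains all its vertices. Hence, it has at most $2\binom{s+1-h}{h}$ vertices. We also use the estimate
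$$\binom sh\le\frac{s^h}{h!}\le\frac1e\Big(\frac{es}{h}\Big)^h,\qquad h\ge1.\tag{2}$$

**Remark 2.2.** Suppose that a combination of convex functions with strictly positive coefficients is affine on a segment. Then each of the functions is affine there. Suppose next that a maximum of finitely many affine functions is affine on a segment. Then any of them which attains the maximum at the midpoint also attains it at both endpoints.

## 3. Solution through Finitely Many Scalarizations

**Game P1($\alpha$)** (Refs. 3–4). Let $\alpha\in R^n$, $\alpha>0$. Player P1 selects $x\in\Gamma$, and P2 selects one mixed strategy $y^k$ for each criterion. The payoff is $\sum_k\alpha_k\,xA(k)y^k$.

The saddle-point strategies of P1 in this game form the set
$$X(\alpha)=\operatorname*{argmin}_{x\in\Gamma}\ \alpha\cdot\bar J(x).\tag{3}$$
This set is unchanged when $\alpha$ is multiplied by a positive number.

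**Theorem 3.1** (Ghose, Ref. 4, Theorem 3.3 and Section 4). A strategy is a POSS for P1 if and only if it belongs to $X(\alpha)$ for some $\alpha>0$. Finitely many vectors $\alpha$ suffice.

**Definition 3.1.** A set $W$ of strictly positive vectors is *complete* for $A$ if the union of the sets $X(\alpha)$, $\alpha\in W$, is the set of all POSS for P1. The least cardinality of a complete set is denoted by $N(A)$. The maximum of $N(A)$ over all games with $p$ rows, $q$ columns, and $n$ criteria is denoted by $N(p,q,n)$.

Put
$$m=p+nq,\qquad r=\min\Big\{p-1,\ \Big\lfloor\frac{p+n-1}{2}\Big\rfloor,\ \Big\lfloor\frac{nq}{2}\Big\rfloor\Big\}.\tag{4}$$
Our main result is the following strengthening of Theorem 3.1.

**Theorem 3.2.** Let $p,q,n\ge2$.

(i) For every game $A$, there is a set $W$ of at most $(23m/r)^r$ strictly positive vectors with the following property. A strategy is a POSS for P1 if and only if it is a saddle-point strategy of P1($\alpha$) for some $\alpha\in W$.

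(ii) There is a game $A$ for which every such set has at least $(m/(10r))^r$ elements.

**Corollary 3.1.** Let $p,q,n\ge2$.

(i) For fixed $p,n$, we have $N(p,q,n)=\Theta\big(q^{\min\{p-1,\lfloor(p+n-1)/2\rfloor\}}\big)$.

(ii) For fixed $q,n$, we have $N(p,q,n)=\Theta\big(p^{\lfloor nq/2\rfloor}\big)$.

(iii) For fixed $p,q$, we have $N(p,q,n)=\Theta\big(n^{p-1}\big)$.

(iv) In all cases, $\frac1{40}\,r\log(m/r)\le\log N(p,q,n)\le4r\log(m/r)$.

The proofs are completed at the end of Section 5. We first show that the lower bound does not depend on the linearity of the scalarization. A function $\psi:R^n\to R$ is called strictly increasing if $\psi(y)>\psi(y')$ whenever $y\geqq y'$ and $y\ne y'$.

**Theorem 3.3.** Let $\psi:R^n\to R$ be quasiconvex and strictly increasing. Then the minimizers of $\psi(\bar J(x))$ on $\Gamma$ all lie in a single set $X(\alpha)$ with $\alpha>0$. Consequently, at least $N(A)$ such functions are needed to obtain all the POSS as minimizers.

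**Proof.** We may assume that the minimum is attained. Call it $v$. The set $S^E=\bar J(\Gamma)+R^n_+$ is convex, because each $\bar J_k$ is convex. Hence,
$$Y=\{y\in S^E:\ \psi(y)\le v\}$$
is nonempty and convex. By strict monotonicity, $Y$ consists exactly of the vectors $\bar J(x)$ with $x$ a minimizer, and every minimizer is a POSS.

Choose a minimizer $x^*$ such that $\bar J(x^*)$ is in the relative interior of $Y$. By Theorem 3.1, $x^*\in X(\alpha)$ for some $\alpha>0$. The linear function $\alpha\cdot y$ attains its minimum over $Y$ at a relative interior point, so it is constant on $Y$. Thus, every minimizer lies in $X(\alpha)$. □

## 4. Upper Bound

We bound the number of distinct sets $X(\alpha)$, $\alpha>0$. By Theorem 3.1, one weight vector for each of these sets gives a complete family. The first step is a standard perturbation argument, which takes care of degenerate games.

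**Theorem 4.1.** Let $D\ge2$ and $h=\lfloor D/2\rfloor$. Let
$$\Pi=\{u\in R^D:\ c_i\cdot u\ge\beta_i,\ i=1,\dots,s\}$$
be nonempty, where the vectors $c_i$ span $R^D$. There are numbers $\beta_i'<\beta_i$ such that the polyhedron $\Pi'$ defined by $c_i\cdot u\ge\beta'_i$ has the following properties.

(i) Exactly $D$ inequalities are tight at each vertex of $\Pi'$.

(ii) Suppose that $c\cdot u$ attains its minimum on $\Pi$. Then there are a vertex of $\Pi'$ and a subset $T$ of the indices tight there such that $c=\sum_{i\in T}\eta_ic_i$ with all $\eta_i>0$. The minimizers on $\Pi$ are the points of $\Pi$ satisfying $c_i\cdot u=\beta_i$ for all $i\in T$.

Moreover, $\Pi$ has at most $(16s/h)^h$ nonempty faces.

**Proof.** Any $D+1$ of the $c_i$ are linearly dependent. So, if $\beta'$ avoids finitely many hyperplanes, no $D+1$ of the equations $c_i\cdot u=\beta_i'$ have a common solution. This gives (i).

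For a set $B$ indexing $D$ independent normals, let $u_B$ and $u_B'$ solve the corresponding equations with right-hand sides $\beta$ and $\beta'$, respectively. Take $\beta'$ so close to $\beta$ that $u_B\notin\Pi$ implies $u_B'\notin\Pi'$ for every $B$.

Let $c$ be as in (ii). By linear programming duality, $c$ is a nonnegative combination of the $c_i$. Hence, $c\cdot u$ attains its minimum on $\Pi'$ at a vertex $u'_B$. By (i) and the optimality conditions, $c=\sum_{i\in B}\eta_ic_i$ with $\eta_i\ge0$. Let $T=\{i:\eta_i>0\}$. We have $u_B\in\Pi$, and
$$c\cdot u-c\cdot u_B=\sum_{i\in T}\eta_i(c_i\cdot u-\beta_i).$$
This proves (ii).

Every nonempty face of $\Pi$ is a set of minimizers of a linear function, and $\Pi'$ has interior points. By (ii), Remark 2.1, and (2), the number of nonempty faces is at most
$$2^D\cdot2\binom{s+1-h}{h}\le4^{h+1}\binom sh\le\frac4e\Big(\frac{4es}{h}\Big)^h\le\Big(\frac{16s}{h}\Big)^h.\qquad\square$$

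We apply this to two polyhedra. The first is the one used in Refs. 4–5,
$$E=\{(x,\mu)\in\Gamma\times R^n:\ \mu_k\ge x\cdot C_{kj}\ \text{for all }k,j\}.\tag{5}$$
For the second, let $\Delta$ be the simplex of probability vectors $z=(z_{kj})\in R^{nq}$, and put
$$w_k(z)=\sum_jz_{kj},\qquad R_i(z)=\sum_{k,j}a_{ij}(k)z_{kj},$$
$$F=\{(z,t)\in\Delta\times R:\ t\le R_i(z),\ i=1,\dots,p\}.\tag{6}$$
In their affine hulls, $E$ and $F$ have dimensions $p+n-1$ and $nq$, respectively. Each is defined there by $m$ inequalities with spanning normals. For all $x\in\Gamma$, $z\in\Delta$, and $t\in R$,
$$w(z)\cdot\bar J(x)-t=\sum_{k,j}z_{kj}\big[\bar J_k(x)-x\cdot C_{kj}\big]+\sum_ix_i\big[R_i(z)-t\big].\tag{7}$$

**Theorem 4.2.** The number of distinct sets $X(\alpha)$, $\alpha>0$, is at most:

(i) $(16m/h)^h$, with $h=\lfloor(p+n-1)/2\rfloor$;

(ii) $(16m/h)^h$, with $h=\lfloor nq/2\rfloor$;

(iii) $(23nq/d)^d$, with $d=p-1$, provided that $d\le n$.

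**Proof.** (i) The set $X(\alpha)$ is the projection onto $\Gamma$ of the face of $E$ on which $\alpha\cdot\mu$ is minimal. The bound follows from Theorem 4.1.

(ii) Normalize $\alpha$ to have sum one. Then
$$\alpha\cdot\bar J(x)=\max\Big\{\sum_ix_iR_i(z):\ z\in\Delta,\ w(z)=\alpha\Big\}.$$
By the minimax theorem, there is $(z,t)\in F$ such that $w(z)=\alpha$ and $t=\min_x\alpha\cdot\bar J(x)$. All terms on the right of (7) are then nonnegative. Therefore, $X(\alpha)$ consists of those $x\in\Gamma$ for which
$$x\cdot C_{kj}=\bar J_k(x)\ \text{ whenever }z_{kj}>0,\qquad x_i=0\ \text{ whenever }R_i(z)>t.\tag{8}$$
These conditions depend only on the face of $F$ having $(z,t)$ in its relative interior. The bound follows from Theorem 4.1.

(iii) Let $E'$ be the perturbation of $E$ given by Theorem 4.1. Call the $q$ inequalities involving $\mu_k$ the $k$th block. At a vertex of $E'$, let $s_k$ inequalities of the $k$th block be tight, and let $s_0$ of the remaining $p$ inequalities be tight. The tight normals span $R^{d+n}$, so $s_k\ge1$ for $k=1,\dots,n$. Also,
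$$s_0+\sum_{k=1}^n(s_k-1)=d.\tag{9}$$
For the objective $\alpha\cdot\mu$ with $\alpha>0$, the set $T$ of Theorem 4.1 must meet every block. The number of such sets at the given vertex is
$$2^{s_0}\prod_{k=1}^n(2^{s_k}-1)\le3^{s_0}\prod_{k=1}^n3^{s_k-1}=3^d.$$

We count the vertices by passing to small sets of criteria, as is done for Minkowski sums in Ref. 10. By (9), some set $I$ of $d$ criteria contains every $k\ge1$ with $s_k\ge2$. Delete the blocks and variables $\mu_k$ with $k\notin I$. What remains is a $2d$-dimensional polyhedron defined by $p+dq$ inequalities. The given vertex projects to a vertex of it, since $2d$ independent tight inequalities remain. The original vertex can be recovered from its $x$-component, because each $\mu_k$ has its least feasible value.

By Remark 2.1, $E'$ therefore has at most $2\binom nd\binom{dq+2}{d}$ vertices. Since $(dq+2)^d\le e\,(dq)^d$, (2) gives $\binom{dq+2}{d}\le(eq)^d$. The number of sets $X(\alpha)$ is thus at most
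$$3^d\cdot\frac2e\Big(\frac{en}{d}\Big)^d(eq)^d\le\Big(\frac{23nq}{d}\Big)^d.\qquad\square$$

**Remark 4.1.** The proof also identifies a complete family within the stated bounds. In (i) and (iii), take each of the counted sets $T$. Solve the linear system which expresses an objective $\alpha\cdot\mu$, with $\alpha\geqq(1,\dots,1)$, as a nonnegative combination of the normals indexed by $T$. Keep one solution $\alpha$ if there is one. Then $X(\alpha)$ contains the projection of the face of $E$ defined by $T$. In (ii), take a relative interior point $(z,t)$ of each nonempty face of $F$, and keep $w(z)$ if it is strictly positive. Whenever the set defined by (8) is nonempty, (7) shows that it equals $X(w(z))$.

## 5. Lower Bound

To bound $N(A)$ from below, it is enough to find many POSS of which no two belong to the same set $X(\alpha)$. It is convenient to work first without the constraint $x\in\Gamma$.

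**Definition 5.1.** A finite set $Z\subset R^D$ is *separated* by convex functions $f_1,\dots,f_n:R^D\to R$ if both of the following hold.

(a) Each point of $Z$ minimizes $\sum_k\alpha_kf_k$ on $R^D$ for some $\alpha>0$.

(b) For no $\alpha>0$ are two distinct points of $Z$ minimizers of $\sum_k\alpha_kf_k$ on $R^D$.

**Theorem 5.1.** Let $1\le D\le p-1$. Suppose that $Z\subset R^D$ is separated by $f_1,\dots,f_n$, each of which is a maximum of at most $q$ affine functions. Then $N(p,q,n)\ge|Z|$.

**Proof.** Write $f_k=\max_{1\le j\le q}\ell_{kj}$, with repetitions if necessary. Choose $V_1,\dots,V_p\in R^D$ whose convex hull contains $Z$ in its interior, and set $a_{ij}(k)=\ell_{kj}(V_i)$. Then
$$\bar J_k(x)=f_k\Big(\sum_ix_iV_i\Big).$$
For each point of $Z$, choose one strategy which represents it. By (a), these strategies are POSS. An interior minimizer of a convex function on the convex hull is a minimizer on $R^D$. So, by (b), no set $X(\alpha)$ contains two of these strategies. □

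The case of many criteria can be handled by a grid. Parallel breakpoint hyperplanes are also used in Ref. 12 to produce many regions. Here, the regions must in addition be Pareto optimal.

**Theorem 5.2.** If $1\le d\le\min\{p,n\}-1$ and $t=\lfloor(n-1)/d\rfloor$, then
$$N(p,q,n)\ge[1+t(q-1)]^d.$$

**Proof.** For $i=1,\dots,d$ and $s=1,\dots,t$, take as a criterion on $R^d$ the function
$$f_{is}(u)=u_i+\sum_{l=1}^{q-1}\max\{0,\ u_i-(s-1)(q-1)-l\}.$$
It is a maximum of $q$ affine functions. Let each of the remaining $n-td\ge1$ criteria be $-(u_1+\dots+u_d)$. Put
$$Z=\{1/2,\ 3/2,\ \dots,\ t(q-1)+1/2\}^d.$$

At a point of $Z$, each $f_{is}$ is differentiable, with slope $\sigma_{is}\ge1$ in $u_i$. Give it the weight $1/(t\sigma_{is})$, and give each remaining criterion the weight $1/(n-td)$. The gradient of the weighted sum vanishes, so (a) holds.

A segment joining two points of $Z$ crosses a breakpoint of some $f_{is}$. Hence, (b) holds by Remark 2.2, and Theorem 5.1 applies. □

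The other two cases rest on the following construction. As in a deformed product (Ref. 14), each step places several compressed copies of the preceding solutions along a new coordinate.

**Theorem 5.3.** Let $b,L\ge1$ be integers. There are functions $g_1,\dots,g_L:R^L\to R$, each a maximum of $2b$ affine functions, and a set $Z\subset R^L$ of $b^L$ points with the following properties.

(i) For each $\zeta\in Z$, there is $\lambda_\zeta\ge0$ such that $\zeta$ is the unique minimizer of $\sum_ig_i(u)-\lambda_\zeta u_L$.

(ii) On any segment joining two distinct points of $Z$, at least one $g_i$ is not affine.

**Proof.** Define
$$g(v,\omega)=\max_{j=0,\dots,b-1}\big\{4jv-2j^2+|v-j-\omega|\big\}.\tag{10}$$
This is a maximum of $2b$ affine functions, two for each $j$. Suppose that $v=j+\omega$ and $|\omega|<1/4$. The term with index $j$ then exceeds the term with index $j-l$, $l\ne0$, by
$$2l^2+4l\omega-|l|\ge|l|\,(2|l|-4|\omega|-1)>0.\tag{11}$$
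So $g$ coincides with its $j$th term in a neighborhood of $(v,\omega)$.

Let $\epsilon=1/(4b)$. For digits $j_1,\dots,j_L\in\{0,\dots,b-1\}$, put
$$\zeta_0=0,\qquad\zeta_i=j_i+\epsilon\zeta_{i-1}.$$
By induction, $0\le\zeta_i<b$ and $0\le\epsilon\zeta_{i-1}<1/4$. In particular, $j_i=\lfloor\zeta_i\rfloor$, so the $b^L$ points $(\zeta_1,\dots,\zeta_L)$ are distinct. They form $Z$. With the convention $u_0=0$, let
$$g_i(u)=M_i\,g(u_i,\epsilon u_{i-1}),\qquad\Phi_i=g_1+\dots+g_i,\qquad\Phi_0=0,$$
where the constants $M_i>0$ are chosen successively below.

We claim that each initial part $(\zeta_1,\dots,\zeta_i)$ is the unique minimizer on $R^i$ of $\Phi_i-\lambda u_i$ for some $\lambda\ge0$. For $i=0$, this holds trivially with $\lambda=0$. Assume it for $i-1$, and fix one value $\lambda$ for each initial part of length $i-1$. Choose $M_i$ larger than all the finitely many numbers $\lambda/\epsilon$.

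Consider one such initial part, its value $\lambda$, and a next digit $j=j_i$. Put
$$\lambda'=4jM_i+\lambda/\epsilon,\qquad\delta=u_i-j-\epsilon u_{i-1}.$$
By (11), in a neighborhood of $(\zeta_1,\dots,\zeta_i)$,
$$\Phi_i-\lambda'u_i=\big[\Phi_{i-1}-\lambda u_{i-1}\big]+\big[M_i|\delta|-\lambda\delta/\epsilon\big]+\text{const}.$$
The first bracket is minimal only at $(\zeta_1,\dots,\zeta_{i-1})$, and the second only at $\delta=0$. Thus, $(\zeta_1,\dots,\zeta_i)$ is a strict local minimizer. By convexity, it is the unique global minimizer. This proves the claim, and hence (i).

Two distinct points of $Z$ differ in some digit $j_i$. By (11), none of the $2b$ affine functions defining $g_i$ attains the maximum at both points. Remark 2.2 now gives (ii). □

Writing a sum of the $g_i$ directly as a maximum would require too many affine functions. We avoid this by adding variables. For a nonempty set $I\subseteq\{1,\dots,L\}$, let $y$ range over the space
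$$Y_I=\Big\{y\in R^I:\ \sum_{i\in I}y_i=0\Big\},$$
which has dimension $|I|-1$. Define
$$G_I(u,y)=|I|\max_{i\in I}\,[g_i(u)-y_i].\tag{12}$$
This is a maximum of $2b|I|$ affine functions. A maximum is at least the average, with equality only when all terms agree. Therefore,
$$\min_{y\in Y_I}G_I(u,y)=\sum_{i\in I}g_i(u),\tag{13}$$
and the minimum is attained at exactly one $y$.

**Theorem 5.4.** Let $b\ge1$ and $L\ge n$ be integers with $2L-n\le p-1$ and $2b\lceil L/n\rceil\le q$. Then $N(p,q,n)\ge b^L$.

**Proof.** Partition $\{1,\dots,L\}$ into nonempty sets $I_1,\dots,I_n$, each of size at most $\lceil L/n\rceil$. Use the variables
$$\xi=(u,y^1,\dots,y^n),\qquad u\in R^L,\quad y^k\in Y_{I_k}.$$
They form a space of dimension $2L-n$. Write $G_k(\xi)=G_{I_k}(u,y^k)$. For a constant $K>0$, define
$$f_1=G_1-Ku_L,\qquad f_2=G_2+Ku_L,\qquad f_k=G_k\quad(k\ge3).\tag{14}$$
Each $f_k$ is a maximum of at most $q$ affine functions. For $\zeta\in Z$, let $\hat\zeta$ consist of $u=\zeta$ and the minimizing vectors $y^k$ in (13). We show that, for large $K$, the points $\hat\zeta$ are separated by the functions (14).

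By (13) and Theorem 5.3(i), $\hat\zeta$ is the unique minimizer of
$$\Psi_\zeta=\sum_kG_k-\lambda_\zeta u_L.$$
This function is convex and polyhedral. So its directional derivative at $\hat\zeta$ is continuous and strictly positive on the unit sphere. Hence, for some $c_\zeta>0$,
$$\Psi_\zeta(\xi)-\Psi_\zeta(\hat\zeta)\ge c_\zeta\|\xi-\hat\zeta\|\qquad\text{for all }\xi.$$
Let $\Lambda$ be a Lipschitz constant of $G_1$. Choose $K$ so that $\lambda_\zeta\Lambda/K<c_\zeta$ for all $\zeta\in Z$. For $\alpha=(1+\lambda_\zeta/K,1,\dots,1)$, we have
$$\sum_k\alpha_kf_k=\Psi_\zeta+(\lambda_\zeta/K)\,G_1.$$
By the choice of $K$, this function is still minimized at $\hat\zeta$. Thus, (a) holds.

Now suppose that $\hat\zeta$ and $\hat\zeta'$ both minimize $\sum_k\alpha_kf_k$ for some $\alpha>0$. Minimizing first over $y^1,\dots,y^n$, we see from (13) that $\zeta$ and $\zeta'$ both minimize
$$\sum_k\alpha_k\sum_{i\in I_k}g_i(u)+K(\alpha_2-\alpha_1)u_L.$$
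This convex function is then constant on $[\zeta,\zeta']$. By Remark 2.2, every $g_i$ is affine there. Theorem 5.3(ii) forces $\zeta=\zeta'$. Thus, (b) holds, and Theorem 5.1 applies. □

When there are many rows, we place the same construction in the strategy space of P2.

**Theorem 5.5.** Let $b,L\ge1$ be integers with $2L\le nq$ and $2bL\le p$. Then $N(p,q,n)\ge b^L$.

**Proof.** Let $G$ be the function (12) for $I=\{1,\dots,L\}$, with variable $\xi=(u,y)\in R^{2L-1}$. Write
$$G=\max_{1\le i\le p}\ell_i,$$
with affine functions $\ell_i$, repeated if necessary. By (13) and Theorem 5.3(i), the function $G-\lambda_\zeta u_L$ has a unique minimizer $\hat\zeta$ for each $\zeta\in Z$, and the $u$-component of $\hat\zeta$ is $\zeta$. In particular, the numbers $\lambda_\zeta$ are distinct.

*The game.* The affine hull of $\Delta$ has dimension $nq-1\ge2L-1$. On it, $w_1(z)-1/n$ is a nonconstant affine function which vanishes at the barycenter of $\Delta$. Complete it to $2L-1$ linearly independent affine functions which vanish there, and multiply all of them by a large constant. This gives an affine map $\phi:\Delta\to R^{2L-1}$ with two properties:

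- Each $\hat\zeta$ is the image of a point $z\in\Delta$ with $z>0$.
- The $u_L$-coordinate of $\phi(z)$ is $\kappa\cdot w(z)$, for a fixed vector $\kappa\in R^n$.

Let $z^{kj}$ be the vertex of $\Delta$ whose $(k,j)$ coordinate is one. Define
$$a_{ij}(k)=-\ell_i(\phi(z^{kj})).$$
Then $R_i(z)=-\ell_i(\phi(z))$ on $\Delta$.

*The strategies.* The convex function
$$H(\lambda)=\sup_\xi\,[\lambda u_L-G(\xi)]$$
is finite at each $\lambda_\zeta$, and hence on the interval which these numbers span. For $\lambda$ in this interval, linear programming duality shows that the supremum is attained and that some $x(\lambda)\in\Gamma$ satisfies
$$\sum_ix_i(\lambda)\,\ell_i(\xi)=\lambda u_L-H(\lambda)\qquad\text{for all }\xi.$$
Setting $\xi=\phi(z^{kj})$ gives $x(\lambda)\cdot C_{kj}=H(\lambda)-\lambda\kappa_k$ for every $j$. Therefore,
$$\bar J_k(x(\lambda))=H(\lambda)-\lambda\kappa_k,\qquad k=1,\dots,n.\tag{15}$$

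Fix $\zeta\in Z$. Choose $z>0$ with $\phi(z)=\hat\zeta$, and let $\alpha=w(z)$. Then $\alpha>0$, $\sum_k\alpha_k=1$, and $\alpha\cdot\kappa=\zeta_L$. For every $x\in\Gamma$,
$$\alpha\cdot\bar J(x)\ge\sum_ix_iR_i(z)\ge-G(\hat\zeta)=H(\lambda_\zeta)-\lambda_\zeta\zeta_L=\alpha\cdot\bar J(x(\lambda_\zeta)).$$
Thus, $x(\lambda_\zeta)$ is a POSS.

*Separation.* Suppose that $\zeta\ne\zeta'$ and that both $x(\lambda_\zeta)$ and $x(\lambda_{\zeta'})$ lie in some $X(\alpha)$, with $\alpha>0$ and $\sum_k\alpha_k=1$. By (15), the convex function
$$H(\lambda)-\lambda\,\alpha\cdot\kappa=\alpha\cdot\bar J(x(\lambda))$$
is minimal at both $\lambda_\zeta$ and $\lambda_{\zeta'}$. So $H$ is affine between these two values. A point $\xi$ which attains the supremum defining $H$ at their midpoint must then attain it at both values. By uniqueness, $\hat\zeta=\xi=\hat\zeta'$, a contradiction. Hence, $N(A)\ge b^L$. □

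We can now complete the proofs of the results stated in Section 3.

**Proof of Theorem 3.2.** (i) The number $r$ equals one of the three exponents in Theorem 4.2. If $r=p-1$, then $p-1\le(p+n-1)/2$, and so $p-1\le n$. Thus, the corresponding part of Theorem 4.2 always applies.

(ii) Put $\rho=m/r$. Since $N(A)\ge1$, we may assume that $\rho>10$.

*Case 1: $r=\lfloor nq/2\rfloor$.* Here $nq\le3r$, so $p/r\ge\rho-3$. Apply Theorem 5.5 with $L=r$ and
$$b=\Big\lfloor\frac p{2r}\Big\rfloor>\frac{\rho-3}2-1\ge\frac\rho{10}.$$

*Case 2: $r<\lfloor nq/2\rfloor$ and $p\le n$.* Here $r=p-1\le n-1$. Apply Theorem 5.2 with $d=r$. Since $t\ge1$, we have $n\le(t+1)r\le2tr$. Also, $q-1\ge q/2$ and $p\le2r$. Therefore,
$$1+t(q-1)\ge1+\frac{nq}{4r}\ge\frac\rho4.$$

*Case 3: $r<\lfloor nq/2\rfloor$ and $p>n$.* Here $r=\lfloor(p+n-1)/2\rfloor\ge n$. It follows that
$$2r-n\le p-1,\qquad p\le2r,\qquad\lceil r/n\rceil\le2r/n.$$
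Apply Theorem 5.4 with $L=r$ and
$$b=\Big\lfloor\frac q{2\lceil r/n\rceil}\Big\rfloor>\frac{nq}{4r}-1\ge\frac{\rho-2}4-1\ge\frac\rho{10}.$$

In each case, $N(p,q,n)\ge(\rho/10)^r$. □

**Proof of Corollary 3.1.** In (i)–(iii), $r$ equals the stated exponent once the varying parameter is large. These parts therefore follow from Theorem 3.2.

For (iv), note that $\rho>3$, since $p>r$ and $nq\ge2r$. Thus, $23\rho\le\rho^4$, which gives the upper estimate. If $\rho\ge100$, the lower estimate follows from $\rho/10\ge\rho^{1/2}$.

For $\rho<100$, it suffices to show that $N(p,q,n)\ge2^{r/6}$, because $2^{1/6}>100^{1/40}$. If $r\le6$, use Theorem 5.2 with $d=1$. If $r\ge7$, use Theorem 5.5 with $b=2$ and $L=\lfloor(r+1)/4\rfloor\ge r/6$. □

## 6. Example

Take $b=L=n=2$, and write $u=u_1$ and $v=8u_2$. Up to a positive factor in the second criterion, the following functions have the form (14):
$$f_1=g(u,0)-40v=\max\{-u,\ u,\ 3u-1,\ 5u-3\}-40v,$$
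$$f_2=8g(v/8,u/8)+v=\max\{u,\ 2v-u,\ 4v+u-8,\ 6v-u-24\}.$$
The set $Z$ consists of $(0,0)$, $(1,1)$, $(0,8)$, and $(1,9)$. It lies in the interior of the triangle with vertices $(0,-2)$, $(-2,10)$, and $(6,10)$. Evaluating the affine functions at these vertices, as in Theorem 5.1, gives
$$A=\begin{bmatrix}(80,0)&(80,-4)&(79,-16)&(77,-36)\\(-398,-2)&(-402,22)&(-407,30)&(-413,38)\\(-406,6)&(-394,14)&(-383,38)&(-373,30)\end{bmatrix}.$$

For $u$ in a neighborhood of $[0,1]$, the three lines $v=u$, $v=4-u$, and $v=u+8$ run through the interior of the triangle. Along them, the subdifferentials of $f_2$ are, respectively, the segments
$$[(1,0),(-1,2)],\qquad[(-1,2),(1,4)],\qquad[(1,4),(-1,6)].$$
The breakpoints $u=0,1/2,1$ of $f_1$ cut each line into four parts. On these parts, the gradient of $f_1$ is $(\sigma,-40)$, with $\sigma=-1,1,3,5$.

A point inside one of these parts is optimal for $\alpha=(s,1)$ if and only if $(-s\sigma,40s)$ lies in the corresponding subdifferential. This holds for exactly one value of $s$, shown below.

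| Line | $\sigma=-1$ | $\sigma=1$ | $\sigma=3$ | $\sigma=5$ |
|---|---|---|---|---|
| $v=u$ | 1/41 | 1/39 | 1/37 | 1/35 |
| $v=4-u$ | 1/13 | 3/41 | 3/43 | 1/15 |
| $v=u+8$ | 5/41 | 5/39 | 5/37 | 1/7 |

The twelve values are distinct. Hence, this $3\times4$ bicriteria game requires at least twelve scalarizations. The set of POSS passes through all four linear pieces of $f_1$ once for each line on which $f_2$ breaks. This repetition is the source of the quadratic growth of $N(3,q,2)$.

## 7. Conclusions

For all $p,q,n\ge2$, the worst-case number of strictly positive scalarizations needed to obtain all the POSS of a player lies between $(m/(10r))^r$ and $(23m/r)^r$, with $m$ and $r$ given by (4). Thus, the number is polynomial in the size of the game when either $p$ or $nq$ is fixed, and its exact degree in each parameter is known. The same bounds hold if quasiconvex, strictly increasing functions of the security levels are allowed in place of weighted sums. The two bounds differ by a factor $230^r$. We have not tried to optimize the constants, and the exact value of $N(p,q,n)$ remains open.
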